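\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\hG}{\widehat{G}}

\begin{document}

\title{Non-Empty Cores of Unit-Weight 2-Matching Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study cooperative \(b\)-matching games with unit edge weights and vertex capacities \(b \leq 2\). We characterize the instances with a non-empty core by a Tutte-type formula, and prove that each of them has a half-integral core allocation. Given a maximum \(b\)-matching, we find such an allocation, or decide that the core is empty, in \(O(m + n\log n)\) time. This is possible although the extreme points of the core can have exponentially large denominators. The half-integrality result already fails for weights in \(\{1,2\}\).
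\end{abstract}

\section{Introduction}

Let \(G=(N,E)\) be a simple graph with \(n\) vertices, called \emph{players}, and \(m\) edges. Given capacities \(b\) on the vertices, a \emph{\(b\)-matching} is a set of edges that contains at most \(b_v\) edges at each vertex \(v\). Given also weights \(w\in\R^E_{\geq 0}\), the \emph{\(b\)-matching game} assigns to each coalition \(S\subseteq N\) the maximum weight \(\nu(S)\) of a \(b\)-matching in \(G[S]\). We speak of a \emph{matching game} if all capacities are \(1\), and of a \emph{\(2\)-matching game} if they are all in \(\{1,2\}\). Writing \(p(S)=\sum_{v\in S}p_v\), the \emph{core} is the set of allocations \(p\in\R^N\) with
\[
    p(N)=\nu(N) \qquad\text{and}\qquad p(S)\geq \nu(S) \text{ for all } S\subseteq N.
\]

It is well understood when a matching game has a non-empty core. This happens exactly when the standard linear programming (LP) relaxation of the matching problem has no integrality gap \cite{Deng}, which can be tested combinatorially \cite{BKP}. For unit weights, a non-empty core contains a half-integral allocation. At the other end, for \(b\leq 3\) deciding non-emptiness is co-NP-hard, even with unit weights \cite{Partitioned}.

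The case of \(2\)-matching games lies in between. The LP criterion fails for them, even with unit weights: the core can be non-empty in the presence of an integrality gap \cite{BKPW} (see also \cite{GSV}). Still, one can separate over the core in polynomial time. This was stated by Bir\'o et al.~\cite{BKPW}. Sanit\`a and Verberk~\cite{SV} corrected the proof and gave an extended formulation with \(O(n^4m^2)\) constraints. Non-emptiness can therefore be decided by linear programming. To our knowledge, no combinatorial characterization or algorithm was known, even for unit weights; see the survey \cite{Survey}.

The counterexample in \cite{SV} to the original proof is a walk that crosses a bridge and then returns over it. The formulation in \cite{SV} is built on Seymour's description of the cone of cycles \cite{Seymour}, which has an inequality for every edge of every cut. The simplest of these inequalities says that a bridge lies on no cycle. This suggests the following question:
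\begin{center}
    \emph{When the core is non-empty despite an integrality gap, are bridges enough to explain why?}
\end{center}

\paragraph{Our results}
For unit weights the answer is yes, provided that we take the bridges after deleting a suitable vertex set. Let \(G^+\) be obtained from \(G\) by attaching a new pendant vertex to every vertex of capacity \(1\). We call two disjoint vertex sets \(A,Z\) of \(G^+\) a \emph{bridge pair} if every component of \(G^+[Z]\) is joined to \(H=G^+-A-Z\) by at most one edge. Let \(n_i(H)\) be the number of vertices of degree \(i\) in \(H\).

\begin{theorem}\label{thm:char}
For a \(2\)-matching game with unit weights, the following are equivalent.
\begin{enumerate}[(a)]
    \item The core is non-empty.
    \item The core contains a half-integral allocation.
    \item There is a bridge pair \((A,Z)\) such that \(H=G^+-A-Z\) satisfies
    \begin{equation}\label{eq:formula}
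        n-\nu(N) = n_0(H)+\tfrac12 n_1(H)-|A|.
    \end{equation}
\end{enumerate}
\end{theorem}

Our second result is that, once a maximum \(b\)-matching is known, little work remains.

\begin{theorem}\label{thm:alg}
Given a \(2\)-matching game with unit weights and a maximum \(b\)-matching, one can find a half-integral core allocation, or decide that the core is empty, in \(O(m+n\log n)\) time.
\end{theorem}

With the \(b\)-matching algorithm of Gabow~\cite{Gabow}, the total time is \(O(m\sqrt n)\) for graphs without isolated vertices. Since Tutte's reduction to matching \cite{Tutte} has linear size for \(b\leq2\), one can also use the randomized matching algorithm in the preprint \cite{OpenAI}, which gives total time \((n+m)^{1+o(1)}\).

For matching games, half-integrality is a property of the whole core polytope. Our last result shows that Theorem~\ref{thm:char} has no such explanation, and that it needs the assumption on the weights.

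\begin{theorem}\label{thm:examples}
For every integer \(d\geq1\) there are \(2\)-matching games with \(O(d)\) players of each of the following kinds.
\begin{enumerate}[(i)]
    \item All weights are \(1\), and some extreme point of the core has a coordinate \(2^{-d}\).
    \item All weights are \(1\) and the core is empty, but some \(p\) with \(p(N)=\nu(N)+2^{-d}\) satisfies \(p(S)\geq\nu(S)\) for all \(S\).
    \item All weights are in \(\{1,2\}\), the core is non-empty, and some player receives exactly \(2^{-d}\) in every core allocation.
\end{enumerate}
\end{theorem}

To prove Theorem~\ref{thm:char} we round an arbitrary core allocation. The exchange arguments in Lemmas~\ref{lem:trail} and~\ref{lem:zero} are modelled on Seb\H{o}'s study of distances in undirected graphs without negative cycles \cite{Sebo}. The algorithm builds on Edmonds' blossom shrinking \cite{Edmonds}, with an additional rule that enlarges the shrunken sets. Our proofs are self-contained.

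\section{Characterizing Non-Empty Cores}\label{sec:char}

In this section and the next, all weights are \(1\). We first remove the set \(N_1\) of vertices of capacity \(1\) from consideration. For \(i\in N_1\), let \(i'\) be its pendant vertex in \(G^+\). Let \((N^+,\nu^+)\) be the game on \(G^+\) in which all capacities are \(2\).

\begin{lemma}\label{lem:reduction}
We have \(\nu^+(N^+)=\nu(N)+|N_1|\), and the cores of the two games are both empty or both non-empty. If \(p^+\) is in the core of \((N^+,\nu^+)\), then a core allocation of \((N,\nu)\) is given by \(p_i=p^+_i+p^+_{i'}-1\) for \(i\in N_1\) and \(p_i=p^+_i\) otherwise.
\end{lemma}
\begin{proof}
Adding pendant edges to a \(b\)-matching shows that, for \(S\subseteq N\),
\[
    \nu^+\bigl(S\cup\{i' : i\in S\cap N_1\}\bigr)\geq \nu(S)+|S\cap N_1|.
\]
Next, take a \(2\)-matching in \(G^+[S]\), where \(S\subseteq N^+\). For each \(i\in S\cap N_1\) in turn, delete \(ii'\) if it is present, and otherwise delete one remaining edge at \(i\), if there is one. This leaves a \(b\)-matching of \(G\), so
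\[
    \nu^+(S)\leq \nu(S\cap N)+|S\cap N_1|.
\]
The two inequalities give \(\nu^+(N^+)=\nu(N)+|N_1|\), and the first shows that \(p\) is in the core. Conversely, take a core allocation of \((N,\nu)\), add \(1\) for each player in \(N_1\), and give \(0\) to the pendant vertices. By the second inequality, the result is in the core of \((N^+,\nu^+)\).
\end{proof}

The reduction preserves \(n-\nu(N)\), and it maps half-integral allocations to half-integral allocations. A maximum \(b\)-matching extends to a maximum \(2\)-matching of \(G^+\) by adding the pendant edges. So for Theorems~\ref{thm:char} and~\ref{thm:alg} we may assume that \emph{all capacities are \(2\)}, and hence \(G^+=G\).

\begin{lemma}\label{lem:allocation}
For a bridge pair \((A,Z)\), define
\[
    p_v=\begin{cases}
        2, & \text{if } v\in A,\\
        1, & \text{if } v\in Z,\\
        \tfrac12\min\{d_H(v),2\}, & \text{if } v\in V(H).
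    \end{cases}
\]
Then \(p(S)\geq\nu(S)\) for all \(S\subseteq N\). In particular, the left-hand side of \eqref{eq:formula} is at least the right-hand side, and in case of equality \(p\) is in the core.
\end{lemma}
\begin{proof}
Let \(F\) be a \(2\)-matching in \(G[S]\). At most \(2|S\cap A|\) edges of \(F\) meet \(A\). Suppose that \(k\) of the other edges meet a component \(L\) of \(G[Z]\). All but at most one of them have both ends in \(L\), so \(2k-1\leq 2|S\cap L|\), that is, \(k\leq|S\cap L|\). The remaining edges lie in \(H\), and by counting degrees there are at most \(p(S\cap V(H))\) of them. Hence \(|F|\leq p(S)\). The last claim follows from \(p(N)=n+|A|-n_0(H)-n_1(H)/2\).
\end{proof}

If \(Z=\emptyset\), the same proof bounds fractional \(2\)-matchings as well. So it is the bridges leaving \(Z\) that account for an integrality gap.

\paragraph{Markings}
Fix a maximum \(2\)-matching \(M\). We form \(\hG\) by adding to \(G\) a \emph{root} \(r\), joined to each player \(v\) by \(2-d_M(v)\) parallel edges. The edges of \(M\) and the edges at \(r\) are \emph{red}, and all other edges are \emph{blue}. The root has degree \(2(n-\nu(N))\), and every player has exactly two red edges. Hence the red edges split uniquely into cycles that can meet only in \(r\), where two parallel edges count as a cycle. For a vertex set \(X\), let \(\delta(X)\) be the set of edges of \(\hG\) with exactly one end in \(X\). It contains an even number of red edges.

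A \emph{marking} consists of three disjoint sets \(A,T,Z\subseteq N\) with the following properties. We call the components of \(G[Z]\) \emph{zones}.
\begin{enumerate}[label=(M\arabic*)]
    \item Every red edge with an end in \(A\cup\{r\}\) has its other end in \(T\cup Z\).
    \item Every blue edge with an end in \(T\) has its other end in \(A\cup Z\).
    \item For every zone \(L\), exactly one edge of \(\delta(L)\), its \emph{entry}, is a red edge to \(A\cup\{r\}\) or a blue edge to \(T\). Each of the other edges of \(\delta(L)\) is a blue edge to \(A\) or a red edge to \(T\), and at most one of them is red.
\end{enumerate}

\begin{lemma}\label{lem:count}
If \((A,T,Z)\) is a marking, then \((A,Z)\) is a bridge pair that satisfies \eqref{eq:formula}.
\end{lemma}
\begin{proof}
By parity, a zone with a red entry has exactly one red edge to \(T\), and a zone with a blue entry has none. In both cases exactly one edge joins the zone to \(H\). So \((A,Z)\) is a bridge pair.

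By (M1), there are \(2|A|+2(n-\nu(N))\) red edges leaving \(A\cup\{r\}\). Each ends in \(T\) or is the entry of a zone, and the zones with a red entry correspond bijectively to the red edges between \(Z\) and \(T\). Hence the same number of red edges join \(T\) to \(A\cup Z\cup\{r\}\). By (M2), a vertex \(t\in T\) is incident with exactly \(2-d_H(t)\) of these. Therefore
\[
    2|A|+2(n-\nu(N))=\sum_{t\in T}(2-d_H(t))\leq 2n_0(H)+n_1(H).
\]
Lemma~\ref{lem:allocation} gives the reverse inequality.
\end{proof}

\paragraph{Rounding a core allocation}
Let \(p\) be in the core. Set \(q_v=1-p_v\) for \(v\in N\), and \(q_r=-1\). We call a vertex \emph{positive}, \emph{zero} or \emph{negative} according to the sign of \(q_v\). For a path or cycle \(P\), we write \(q(P)\) for the sum of \(q\) over its vertices. The core constraints give \(q(C)\leq0\) for each cycle \(C\) of \(G\), and \(q(P)\leq1\) for each path \(P\) of \(G\), including single vertices. It follows that
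\begin{equation}\label{eq:nonpositive}
    q(P)\leq 0 \quad\text{whenever \(P\) is a cycle of \(\hG\) or a path of \(\hG\) starting at \(r\).}
\end{equation}
A path \(P\) starting at \(r\) is \emph{tight} if \(q(P)=0\).

A \emph{trail} is a walk that does not repeat edges. We call a trail with at least one edge \emph{alternating} if it starts at \(r\) and changes colour each time it passes through a non-zero vertex. There is no condition at zero vertices.

\begin{lemma}\label{lem:trail}
Let \(P\) be an alternating trail ending at \(v\). Then \(v\neq r\). If the last edge of \(P\) is red then \(q_v\geq0\), and if it is blue then \(q_v\leq0\). If \(q_v=0\), then some tight path ends at \(v\).
\end{lemma}
\begin{proof}
For an edge set \(F\), let \(\Phi(F)=\sum_{ij\in F}(q_i+q_j)\). By \eqref{eq:nonpositive}, \(\Phi\) is non-positive on cycles. For the set \(R\) of red edges we have \(\Phi(R)=2q(N)-2(n-\nu(N))=0\).

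Let \(\sigma=1\) if the last edge of \(P\) is blue, and \(\sigma=-1\) otherwise. In passing from \(R\) to the symmetric difference \(R\triangle P\), we add the blue edges of \(P\) and remove its red edges. Each passage of \(P\) through a vertex contributes zero to the change in \(\Phi\). The first edge of \(P\) is red, so
\[
    \Phi(R\triangle P)=-q_r+\sigma q_v=1+\sigma q_v.
\]
If \(v=r\), this equals \(2\). That is impossible, because \(R\triangle P\) then has even degrees and decomposes into cycles. So \(v\neq r\), and \(R\triangle P\) decomposes into cycles and a path \(Q\) from \(r\) to \(v\). Hence \(1+\sigma q_v\leq\Phi(Q)=2q(Q)+1-q_v\), and so
\[
    (1+\sigma)q_v\leq 2q(Q)\leq0.
\]
If \(\sigma=1\), this gives \(q_v\leq0\). If \(\sigma=-1\) or \(q_v=0\), it shows that \(Q\) is tight, and then \(q_v=-q(Q-v)\geq0\) by \eqref{eq:nonpositive}.
\end{proof}

\begin{lemma}\label{lem:zero}
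Let \(L\) be a component of the subgraph induced by the zero vertices. If a tight path ends in \(L\), then at most one edge joins \(L\) to the positive vertices.
\end{lemma}
\begin{proof}
Let \(Q\) be a shortest tight path ending in \(L\), say at \(u\). We claim that \(u\) is its only vertex in \(L\). Otherwise, let \(u'\) be the last vertex of \(Q\) in \(L\) before \(u\). The part of \(Q\) strictly between \(u'\) and \(u\) is empty, or it forms a cycle with a path in \(L\). In both cases its \(q\)-value is at most \(0\). So the part of \(Q\) up to \(u'\) is tight, a contradiction.

Suppose that an edge \(e=u't\), other than the last edge of \(Q\), joins some \(u'\in L\) to a positive vertex \(t\). Continue \(Q\) inside \(L\) to \(u'\), and then along \(e\). If \(t\) is not on \(Q\), we get a path from \(r\) of value \(q_t>0\). If \(t\) is on \(Q\), we close a cycle of value \(q_t+q(Q')\), where \(Q'\) is the part of \(Q\) after \(t\). The part of \(Q\) up to and including \(t\) has value at most \(0\), so \(q(Q')\geq0\) and the cycle has positive value. Both cases contradict \eqref{eq:nonpositive}.
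\end{proof}

\begin{lemma}\label{lem:marking}
If the core is non-empty, then a marking exists.
\end{lemma}
\begin{proof}
Let \(A\), \(T\) and \(Z\) be the sets of negative, positive and zero players, respectively, that lie on some alternating trail. By Lemma~\ref{lem:trail}, an alternating trail always arrives at negative players by blue edges, and at positive players by red edges.

Let \(av\) be a red edge with \(a\in A\). Stop an alternating trail at its first visit to \(a\). It has not used \(av\), so we can append this edge, and Lemma~\ref{lem:trail} gives \(v\in T\cup Z\). An edge \(rv\) is itself an alternating trail, so the same conclusion holds for it. This proves (M1). Exchanging the colours gives (M2).

Now let \(L\) be a component of the subgraph induced by the zero vertices that meets \(Z\). Take an alternating trail that ends at its first vertex in \(L\), and let \(f\) be its last edge. The outer end of \(f\) is non-zero, so \(f\) is a red edge to \(A\cup\{r\}\) or a blue edge to \(T\). We can extend the trail by any path inside \(L\), so \(L\) is a zone. We can then extend it further by any edge \(e\in\delta(L)\setminus\{f\}\). By Lemma~\ref{lem:trail}, \(e\) is a blue edge to \(A\) or a red edge to \(T\). The same lemma shows that a tight path ends in \(L\). So by Lemma~\ref{lem:zero} at most one such edge \(e\) is red, which proves (M3).
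\end{proof}

Lemmas~\ref{lem:marking} and~\ref{lem:count} show that (a) implies (c), and Lemma~\ref{lem:allocation} shows that (c) implies (b). As (b) trivially implies (a), Theorem~\ref{thm:char} follows.

\section{Finding a Core Allocation}

By Section~\ref{sec:char}, the core is non-empty if and only if a marking exists, and a marking gives a half-integral core allocation in linear time. We look for a marking by a depth-first search of \(\hG\).

\paragraph{The algorithm}
We maintain a rooted tree whose \emph{nodes} are disjoint vertex sets of \(\hG\). Initially its only node is the root \(\{r\}\). Every other node is joined to its parent by an edge of \(\hG\), its \emph{parent edge}; these edges are the \emph{tree edges}. There are three types of nodes, each with its own \emph{outgoing} edges.
\begin{itemize}
    \item An \emph{\(A\)-node} is the root, or a single player with a blue parent edge. Its red edges are outgoing.
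    \item A \emph{\(T\)-node} is a single player with a red parent edge. Its blue edges are outgoing.
    \item A \emph{\(Z\)-node} is a set \(K\) of at least two players. All edges of \(\delta(K)\) except the parent edge are outgoing.
\end{itemize}
One node \(K\) is \emph{current}. This node and its ancestors are \emph{active}, as are their vertices. All other nodes are \emph{finished}.

To \emph{absorb} a vertex \(v\notin K\) means the following. If \(v\) is in no node, we add it to \(K\). Otherwise, we contract the tree path between \(K\) and the node of \(v\) into a single \(Z\)-node, which becomes current. If this path contains the root, the algorithm stops and \emph{fails}.

The algorithm repeatedly performs the first of the following steps that applies.
\begin{enumerate}[label=\textbf{\arabic*.}]
    \item If \(K\) has an outgoing edge \(e=uv\), with \(u\in K\), that has not been scanned from \(u\), scan it as follows.
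    \begin{enumerate}[(a)]
        \item If \(v\) is in no node, make \(\{v\}\) a child of \(K\) with parent edge \(e\), and make it current.
        \item If \(e\) is red and \(\{v\}\) is a \(T\)-node, or \(e\) is blue and \(\{v\}\) is an \(A\)-node, do nothing.
        \item Otherwise, absorb \(v\).
    \end{enumerate}
    \item If \(K\) is a \(Z\)-node with two distinct red outgoing edges \(e_1,e_2\), let \(J_i\) be the trail that leaves \(K\) by \(e_i\) and follows the red cycle until it next reaches an active vertex.
    \begin{enumerate}[(a)]
        \item If some \(J_i\) ends in \(K\), absorb the inner vertices of this trail in order, skipping those that are already in the current node.
        \item Otherwise, absorb the outer end of the parent edge of \(K\).
    \end{enumerate}
    \item If \(K\) is not the root, make its parent current, so that \(K\) is finished. If \(K\) is the root, stop and output the sets \(A\), \(T\), \(Z\) of players in nodes of the three types.
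\end{enumerate}

Every \(Z\)-node induces a connected subgraph of \(G\). Also, an edge selected in step~1 is not yet a tree edge, because each tree edge has already been scanned from its end in the parent node.

\begin{lemma}\label{lem:output}
If the algorithm outputs \((A,T,Z)\), then this is a marking.
\end{lemma}
\begin{proof}
Consider the final tree, and an outgoing edge \(e=uv\) of the node of \(u\). We claim:
\begin{quote}
\((*)\) If \(v\in Z\), then \(e\) is the parent edge of the node of \(v\). Otherwise, \(e\) is red and \(v\in T\), or \(e\) is blue and \(v\in A\).
\end{quote}
The edge \(e\) was scanned from \(u\). Case 1(c) did not apply, as \(u\) and \(v\) are in different nodes. The claim is clear if case 1(a) applied, or if case 1(b) applied and \(v\notin Z\). Suppose that case 1(b) applied and \(v\) later joined a \(Z\)-node. Then \(e\) is not a tree edge, so it became outgoing at \(v\) and was scanned from \(v\). At that moment \(e\) was still outgoing at the node of \(u\), which excludes case 1(b). So case 1(c) merged \(u\) and \(v\), a contradiction.

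Properties (M1) and (M2) follow from \((*)\). It also follows that the only edges between different \(Z\)-nodes are tree edges. So each zone \(L\) is the union of a maximal subtree of \(Z\)-nodes. The parent edge of its top node is outgoing at an \(A\)-node or a \(T\)-node, and is therefore a red edge to \(A\cup\{r\}\) or a blue edge to \(T\). By \((*)\), every other edge of \(\delta(L)\) is a blue edge to \(A\) or a red edge to \(T\).

By step~2, a finished \(Z\)-node has at most one red outgoing edge. By parity, it has one only if its parent edge is red. Hence a red outgoing edge that leaves \(L\) is reached from the top node by following the unique red outgoing edge of each node. There is thus at most one such edge, and (M3) holds.
\end{proof}

\begin{lemma}\label{lem:nofail}
If a marking exists, then the algorithm does not fail.
\end{lemma}
\begin{proof}
Fix a marking \((A^*,T^*,Z^*)\); in this proof, zones and entries refer to it. We call an edge \(e\), traversed from \(u\) to \(v\), \emph{forward} in each of four cases: \(e\) is red and \(v\in T^*\); \(e\) is blue and \(v\in A^*\); \(e\) is the entry of a zone containing \(v\); or \(u\) and \(v\) are in the same zone. We maintain the following invariant:
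\begin{quote}
Every \(Z\)-node is contained in a zone, and every tree edge, traversed away from the root, is forward.
\end{quote}
The invariant implies that \(T\)-nodes lie in \(T^*\cup Z^*\), and that \(A\)-nodes other than the root lie in \(A^*\cup Z^*\). Next, let \(L\) be a zone that meets a node. If a node lies in \(L\) and its parent does not, then its parent edge is the entry of \(L\). As the entry is unique, the nodes in \(L\) form a subtree, and the entry is the parent edge of its top node. Consequently, if \(K\subseteq L\) and \(v\in L\), then absorbing \(v\) does not fail and preserves the invariant. We show that all absorptions are of this kind, and that new tree edges are forward.

\emph{Step 1.} We first check that \(e\) is forward from \(u\) to \(v\). If \(u\in A^*\cup\{r\}\), then \(K\) is an \(A\)-node and \(e\) is red, so the claim follows from (M1) and (M3). If \(u\in T^*\), then \(e\) is blue, and we use (M2) and (M3). If \(u\) is in a zone, then the entry of this zone is a tree edge, so it is not \(e\), and we use (M3). This settles case 1(a).

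In case 1(c), the vertex \(v\) is in a node, and \(v\neq r\) because \(e\) is forward. If \(v\in T^*\), then \(e\) is red and \(\{v\}\) is a \(T\)-node, so case 1(b) would have applied. Similarly \(v\notin A^*\). Hence \(v\) is in a zone \(L\). The entry of \(L\) is a tree edge, so it is not \(e\). As \(e\) is forward, we get \(u\in L\), and so \(K\subseteq L\).

\emph{Step 2.} Let \(L\) be the zone containing \(K\). Its entry joins two active nodes, and \(\delta(L)\) has at most one red edge other than the entry.

In case 2(a), every edge of \(J_i\) has an end that is not active, so \(J_i\) avoids the entry. It therefore uses at most one edge of \(\delta(L)\). Since it starts and ends in \(L\), it uses none, and all its vertices are in \(L\).

In case 2(b), suppose that the parent of \(K\) is not in \(L\). Then the entry is the parent edge of \(K\), and \(K\) is the only active node in \(L\). The trails \(J_1\) and \(J_2\) are edge-disjoint, as they are different segments of red cycles between consecutive active vertices. Only the first edge of each meets \(K\), so both avoid the entry. Both end outside \(L\). Hence \(\delta(L)\) has two red edges other than the entry, a contradiction.
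\end{proof}

\begin{lemma}\label{lem:time}
The algorithm terminates, and can be implemented in \(O(m+n\log n)\) time.
\end{lemma}
\begin{proof}
Every player enters the tree at most once, and contracting \(k\) nodes reduces the number of nodes by \(k-1\). So the contractions involve \(O(n)\) nodes in total, and step~2 is performed \(O(n)\) times. The same bound holds for step~3, because only case 1(a) increases the number of active nodes. Step~1 is performed at most twice per edge.

We store the node of each vertex, and relabel the smaller set when two nodes merge. This takes \(O(n\log n)\) time overall. To find a tree path, we climb from the node of \(v\) to the first active node, and then descend along the stack of active nodes. Each node keeps a linked list of the edge ends that it still has to scan. When a player first joins a \(Z\)-node, its previously unlisted edge ends are appended. Lists are concatenated in contractions, and edges that are not outgoing are discarded when they are met. All this takes \(O(m+n)\) further time.

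For step~2, call a pair \((u,e)\) a \emph{port} if \(e\) is a red edge at \(u\). Each node \(K\) keeps a list of ports of its vertices, which includes all those with \(e\in\delta(K)\). A port is listed when its vertex enters the tree, and it is deleted when its edge is found to lie inside a node. These lists give \(e_1\) and \(e_2\), or show that they do not exist, in amortized constant time.

For each red cycle, we keep the listed ports of active nodes in a balanced search tree, ordered along the cycle. The last vertex of \(J_i\) is then found by one cyclic successor or predecessor query. When a node becomes finished, we remove its ports from the search trees and delete those whose edge lies inside the node. At most two ports remain, and we reinsert them if the node is later contracted. Hence there are \(O(n)\) search tree operations.

Finally, in case 2(a) we cross each finished node on \(J_i\) in constant time, using its two ports. Each move along \(J_i\) is then paid for by a vertex that enters the tree or by a node that is contracted.
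\end{proof}

Theorem~\ref{thm:alg} follows from Lemmas~\ref{lem:output}, \ref{lem:nofail} and~\ref{lem:time}.

\section{Exponentially Large Denominators}

All games in Theorem~\ref{thm:examples} come from one construction. We start with a unit-weight graph on a set \(N_1\) of players of capacity \(1\), and a matching \(M_0\) in it. Let \(U\subseteq N_1\) be the set of players not covered by \(M_0\), and fix \(W\in\{1,2\}\).

We then attach gadgets. For distinct \(i,j,k\in N_1\), the gadget \(\Gamma(i;j,k)\) has a set \(K=\{v_0,\dots,v_6\}\) of new players of capacity \(2\). Its edges of weight \(W\) are those of the cycle \(v_0v_1\cdots v_6v_0\), the chord \(v_1v_6\), and \(iv_0\). It also has the edges \(jv_3\) and \(kv_4\), of weight \(1\). Let \(M\) be the union of \(M_0\) and the \(7\)-cycles of all gadgets.

We call \(x\in[0,1]^{N_1}\) \emph{admissible} if \(x_i+x_j\geq1\) for all edges \(ij\) within \(N_1\), with equality on \(M_0\), and if every gadget \(\Gamma(i;j,k)\) satisfies
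\begin{equation}\label{eq:gadget}
    2x_i+x_j+x_k\geq2, \qquad x_j+x_k\geq 2-W.
\end{equation}

\begin{lemma}\label{lem:gadget}
Every admissible \(x\) extends to a vector \(p\) with \(p(N)=w(M)+x(U)\) and \(p(S)\geq\nu(S)\) for all \(S\). Conversely, if \(M\) has maximum weight, then the restriction of any core allocation to \(N_1\) is admissible and vanishes on \(U\).
\end{lemma}
\begin{proof}
Let \(x\) be admissible. In a gadget \(\Gamma(i;j,k)\), put \(\alpha=1-x_j\), \(\beta=1-x_k\), \(h=(\alpha+\beta)/2\) and \(z=W-2h\). By \eqref{eq:gadget}, we have \(x_i\geq h\) and \(z\geq0\). We let the players make offers to their incident edges:
\begin{itemize}
    \item each \(u\in N_1\) offers \(x_u\) to every edge;
    \item \(v_0\), \(v_1\) and \(v_6\) offer \(h\) to every edge;
    \item \(v_3\) offers \(\alpha\) to every edge, and \(v_4\) offers \(\beta\) to every edge;
    \item \(v_2\) offers \(h\) to \(v_1v_2\) and \(\beta\) to \(v_2v_3\), and \(v_5\) offers \(h\) to \(v_5v_6\) and \(\alpha\) to \(v_4v_5\).
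\end{itemize}
For \(v\in K\), let \(p_v\) be \(z\) plus the sum of its offers to two of its edges. Then \(p(K)=7z+14h=7W\), so \(p(N)=w(M)+x(U)\).

The edges inside \(K\) and the edge \(iv_0\) are each offered at least \(2h=W-z\) in total. All other edges are offered at least their weight. A \(b\)-matching in \(G[S]\) contains at most \(|S\cap K|\) edges of the first kind, by the counting in Lemma~\ref{lem:allocation}. Their shortfall is therefore covered by the amount \(z|S\cap K|\). Hence \(p(S)\geq\nu(S)\).

For the converse, let \(p\) be in the core, with restriction \(x\). Since \(p(N)=w(M)\), every component of \(M\) receives exactly its weight, and the players in \(U\) receive \(0\). In particular \(p(K)=7W\) for every gadget, and it only remains to check \eqref{eq:gadget}. We add the constraints for the paths \(iv_0v_1v_2v_3j\) and \(iv_0v_6v_5v_4k\) and for the cycle \(v_1v_2\cdots v_6v_1\). This gives
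\[
    2x_i+x_j+x_k+2p(K)\geq 14W+2,
\]
which is the first inequality. The path \(jv_3v_2v_1v_0v_6v_5v_4k\) gives \(x_j+x_k+p(K)\geq 6W+2\), which is the second.
\end{proof}

Now take \(N_1=\{s\}\cup\{a_t,\bar a_t : 0\leq t\leq d\}\), with the matching \(M_0=\{a_t\bar a_t : 0\leq t\leq d\}\) and the additional edge \(sa_0\). Attach the gadgets \(\Gamma(a_t;\bar a_{t-1},a_0)\) for \(t=1,\dots,d\). We write \(\xi_t=x_{a_t}\), so that \(x_{\bar a_t}=1-\xi_t\). The admissible vectors with \(x_s=0\) correspond to the vectors \(\xi\in[0,1]^{d+1}\) with
\begin{equation}\label{eq:chain}
    \xi_0=1, \qquad \xi_t\geq\xi_{t-1}/2 \quad\text{for } t=1,\dots,d.
\end{equation}

For (i), let \(W=1\). Since \eqref{eq:chain} has a solution, Lemma~\ref{lem:gadget} shows that \(M\) is maximum, and that the core projects onto the set of solutions. So the minimum payoff of \(a_d\) over the core is \(2^{-d}\), and it is attained at an extreme point.

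For (ii), let \(W=1\) and add the edge \(s\bar a_d\). The vector with \(\xi_t=2^{-t}\) and \(x_s=2^{-d}\) is admissible. It extends to a vector \(p\) that satisfies all coalition inequalities and has \(p(N)=|M|+2^{-d}\). As \(\nu(N)\) is an integer, we get \(\nu(N)=|M|\). A core allocation would have \(x_s=0\) and satisfy \eqref{eq:chain}, while the new edge would force \(\xi_d=0\). So the core is empty.

For (iii), return to the graph of (i), let \(W=2\), and add the gadgets \(\Gamma(\bar a_t;a_{t-1},\bar a_0)\) for \(t=1,\dots,d\). They add the inequalities \(\xi_t\leq\xi_{t-1}/2\) to \eqref{eq:chain}, so that the unique solution is \(\xi_t=2^{-t}\). By Lemma~\ref{lem:gadget}, the core is non-empty and every core allocation pays \(2^{-d}\) to \(a_d\). This completes the proof of Theorem~\ref{thm:examples}.

\end{document}
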